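# A Short Proof of the Approximation Guarantee for Link Building

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Link Building problem asks for $k$ new links to a target node of a directed graph that make the PageRank of the target as large as possible. Olsen, Viglas and Zvedeniouk showed that their r-Greedy algorithm reaches at least a fraction $(1-\alpha^2)(1-1/e)$ of the optimum, where $0<\alpha<1$ is the damping factor. We give a short, self-contained proof of their theorem, including its sharper instance-dependent form. The proof looks at the walks that miss the target. A new link only rescales the probability of such a walk, so the inequality behind the greedy analysis is a union bound. As a by-product, we show that greedily maximizing the PageRank itself reaches at least the larger fraction $1-e^{-(1-\alpha^2)}$.

## 1 Introduction

The position of a web page in search results depends in part on the pages that link to it. A page owner who can obtain only a few new incoming links, or *backlinks*, must therefore decide where they should come from. When pages are ranked by PageRank [3], this becomes a problem about a random surfer, who follows links with probability $\alpha$ and otherwise *zaps* to a random page. The PageRank $\pi_x$ of a node $x$ is the long-run share of time that the surfer spends at $x$.

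We study the Link Building problem of choosing $k$ backlinks to $x$ so as to maximize $\pi_x$. A backlink creates new routes to $x$, but it also draws the surfer away from old ones, and an analysis of the walks that reach $x$ has to balance these two effects. For the walks that *miss* $x$ there is only one effect: each keeps a fraction of its probability, and the fractions belonging to different backlinks multiply. Our proof rests on this observation.

### 1.1 Related Work and Contribution

Link Building is W[1]-hard, and it has no fully polynomial time approximation scheme unless P = NP [9]. Olsen, Viglas and Zvedeniouk [10,11] placed it in APX by means of the r-Greedy algorithm. Their proof of the guarantee [11, Theorem 2] starts from a factorization of $\pi_x$ due to Avrachenkov and Litvak [2]. It then shows that the probability of reaching $x$ is monotone and submodular, using two inductions on the length of the walk, each with a case analysis and a passage to the limit. Finally it applies the theorem of Nemhauser, Wolsey and Fisher [8].

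Similar statements have since been proved for other problems. Rosenfeld and Globerson [12] treat general Markov chains, again by two inductions. They isolate the hypothesis that a link to the target makes no other transition more likely. Mai and Abed [7] prove supermodularity for inverses of perturbed Laplacians, and Yi, Castiglia and Patterson [13] argue with escape probabilities.

The shortest argument that we know, and the closest to ours, is that of Adriaens, Wang and Gionis [1, Observations 2 and 3] for hitting times in undirected graphs. They couple the walks before and after an insertion, so that the walks stay together with probability $d/(d+1)$ at an endpoint of degree $d$. This expresses the gain from an edge as a product of two quantities. Two further comparisons of walks are needed to see that neither quantity grows when another edge is added.

Our contribution is to replace the inductions, or the coupling and the comparisons, by one identity, equation (5) below. It gives monotonicity and submodularity together, the latter directly in the form that the greedy analysis uses, and it covers sinks without a separate argument. Proving diminishing returns for each random outcome and then averaging is a familiar technique; see Kempe, Kleinberg and Tardos [6]. We keep the algorithm and the outline of [11], the factorization of [2] and the recurrence of [8], and we include the few lines needed to prove the last two.

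Sect. 2 recalls PageRank and Sect. 3 states the problem. Sect. 3.1 proves the guarantee for r-Greedy. Sect. 3.2, on which that proof does not depend, analyzes the algorithm that greedily maximizes $\pi_x$ itself, for which [11] gives no bound.

## 2 Background: PageRank and Trips

Let $G=(V,E)$ be an unweighted directed graph on $n$ nodes, with sinks and loops allowed, and let $0<\alpha<1$. Write $d_u$ for the outdegree of $u$. If $d_u>0$, put $p_{uv}=1/d_u$ for $(u,v)\in E$ and $p_{uv}=0$ otherwise. If $d_u=0$, put $p_{uv}=1/n$ for all $v$. At each step the surfer moves according to $P=(p_{uv})$ with probability $\alpha$, and zaps to a uniformly random node with probability $1-\alpha$. The PageRank vector $\pi$ is the stationary distribution of this walk, so $\pi^T=\frac{1-\alpha}{n}\mathbf 1^T+\alpha\pi^TP$.

A *trip* is the sequence of nodes visited from a uniformly random start until just before the first zap. The trip $w=(w_0,\dots,w_\ell)$ has probability

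$$\Pr(w)=\frac{1-\alpha}{n}\prod_{t=1}^{\ell}\alpha\,p_{w_{t-1}w_t}\ .\tag{1}$$

Let $h$ be the probability that the trip visits $x$. Let $z_{xx}$ be the expected number of visits to $x$ before the first zap for a surfer who starts at $x$, counting the start. The equation for $\pi$ gives $\pi^T=(1-\alpha)\sum_{t\ge0}\frac1n\mathbf 1^T(\alpha P)^t$, so $\pi_x/(1-\alpha)$ is the expected number of visits to $x$ during a trip. Counting these from the first visit onward yields the factorization of [2]:

$$\pi_x=(1-\alpha)\,h\,z_{xx}\ .\tag{2}$$

## 3 The Link Building Problem

For $S\subseteq V\setminus\{x\}$ let $G_S=(V,E\cup(S\times\{x\}))$. We write $\pi_x(S)$, $h(S)$ and $z_{xx}(S)$ for the values in $G_S$.

**Definition 1.** LINK BUILDING *is the following problem.*

- *Instance: A directed graph $G$, a target node $x$ and an integer $k$ with $1\le k<n$.*
- *Solution: A $k$-element set $O\subseteq V\setminus\{x\}$ for which $\pi_x(O)$ is largest.*

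### 3.1 Link Building is in APX

**Proof of the Guarantee** Fig. 1 shows the algorithm of [11]. Both $\pi_x$ and $z_{xx}$ can be read off from $(I-\alpha P)^{-1}$, so it needs at most $kn$ matrix inversions and runs in polynomial time.

> **r-Greedy**$(G,x,k)$
>
> 1. Start with $S_0=\emptyset$.
> 2. For $j=0,\dots,k-1$, choose $u\notin S_j\cup\{x\}$ so that $\pi_x/z_{xx}$ is largest in $G_{S_j\cup\{u\}}$, and put $S_{j+1}=S_j\cup\{u\}$.
> 3. Output $S_k$.

**Fig. 1.** The r-Greedy algorithm. Ties are broken arbitrarily.

**Theorem 1 (Olsen, Viglas and Zvedeniouk [11, Theorem 2]).** *Let $S_k$ be the output of r-Greedy and let $O$ be an optimal solution. Then*

$$\pi_x(S_k)\ \ge\ \pi_x(O)\,\frac{z_{xx}(S_k)}{z_{xx}(O)}\Bigl(1-\frac1e\Bigr)\ \ge\ \pi_x(O)\,(1-\alpha^2)\Bigl(1-\frac1e\Bigr)\ .$$

*Proof.* By (2), each round adds the link that increases $h$ the most. Lemma 1 below says that backlinks never decrease $h$, and that a set of backlinks gains at most the sum of what its members would gain alone. As $|O|=k$,

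$$h(O)\ \le\ h(S_j\cup O)\ \le\ h(S_j)+k\bigl(h(S_{j+1})-h(S_j)\bigr)\ .\tag{3}$$

Rearranging gives $h(O)-h(S_{j+1})\le(1-\frac1k)\bigl(h(O)-h(S_j)\bigr)$. After $k$ rounds,

$$h(O)-h(S_k)\ \le\ \Bigl(1-\frac1k\Bigr)^kh(O)\ \le\ \frac{h(O)}{e}\ .$$

By (2), this is the first inequality of the theorem. The second follows from Lemma 2 below. □

For $\alpha=0.85$ the optimum is thus at most about 5.7 times the value found.

**Proof of the Bounds on $h$ and $z_{xx}$**

**Lemma 1.** *For all $S,T\subseteq V\setminus\{x\}$,*

$$0\ \le\ h(S\cup T)-h(S)\ \le\ \sum_{u\in T}\bigl(h(S\cup\{u\})-h(S)\bigr)\ .\tag{4}$$

*Proof.* Replacing $G$ by $G_S$, we may assume that $S=\emptyset$. We may also drop from $T$ the nodes that already link to $x$.

A new link $(u,x)$ changes only row $u$ of $P$, where it multiplies every $p_{uv}$ with $v\ne x$ by $d_u/(d_u+1)$. This includes a sink $u$, for which these entries become $0$. For a trip $w$, let $c_u(w)\in[0,1]$ be the product of one factor $d_u/(d_u+1)$ for each step of $w$ out of $u$. If $w$ misses $x$, then by (1) the links from $T$ multiply its probability by $\prod_{u\in T}c_u(w)$. The probability lost by these trips is exactly the gain in $h$, so

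$$h(T)-h(\emptyset)=\sum_{w\text{ misses }x}\Pr(w)\Bigl(1-\prod_{u\in T}c_u(w)\Bigr)\ .\tag{5}$$

Any numbers $c_u\in[0,1]$ satisfy $0\le1-\prod_uc_u\le\sum_u(1-c_u)$, by the union bound for independent events of probabilities $1-c_u$. Inserting this in (5), and using (5) again for each singleton $\{u\}$, gives (4). □

**Lemma 2.** *For all $S,T\subseteq V\setminus\{x\}$ we have $z_{xx}(S)\ge(1-\alpha^2)\,z_{xx}(T)$.*

*Proof.* We have $z_{xx}=1/(1-\rho)$, where $\rho$ is the probability that a surfer starting at $x$ returns before zapping. The entry $p=p_{xx}$ is the same in $G_S$ and $G_T$. A return in one step has probability $\alpha p$. Any other return requires a step away from $x$ and at least one more step without zapping. Hence

$$0\ \le\ \rho-\alpha p\ \le\ \alpha^2(1-p)\ \le\ \alpha^2(1-\alpha p)\ .$$

In both graphs, $1-\rho$ therefore lies between $(1-\alpha^2)(1-\alpha p)$ and $1-\alpha p$. □

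For $p=0$ this is the estimate $1\le z_{xx}\le1/(1-\alpha^2)$ used in [11]. Carrying $p$ along covers a target that is a sink or has a loop, where $z_{xx}$ can be larger. The proof of Theorem 1 is now complete.

### 3.2 Greedy Selection by PageRank

Let $\pi$-Greedy be the algorithm of Fig. 1 with $\pi_x$ in place of $\pi_x/z_{xx}$. It is observed in [11] that $\pi_x$ is not submodular, so the analysis given there does not apply. We get around this by linearizing the quotient (2), as in Dinkelbach's method [5]. The resulting bound has the form known from the work of Das and Kempe [4] on approximately submodular functions.

**Theorem 2.** *Let $S_k$ be the output of $\pi$-Greedy and let $O$ be an optimal solution. Then*

$$\pi_x(S_k)\ \ge\ \bigl(1-e^{-(1-\alpha^2)}\bigr)\,\pi_x(O)\ .$$

*Proof.* The number $1-\rho$ is the total probability of the walks that start at $x$ and zap without stepping into $x$. Backlinks rescale these walks exactly as in the proof of Lemma 1, so (4) also holds for $\rho$. In particular, by (2), backlinks never decrease $\pi_x$. Moreover, for each $\lambda\ge0$, (4) holds for

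$$F(S)=(1-\alpha)h(S)-\lambda\bigl(1-\rho(S)\bigr)=\frac{\pi_x(S)-\lambda}{z_{xx}(S)}\ .$$

Take $\lambda=\pi_x(S_{j+1})$. By the greedy choice and monotonicity, $F(S_j\cup\{u\})\le0$ for every $u\ne x$. So (4) gives

$$F(O)\ \le\ F(S_j\cup O)\ \le\ -(k-1)F(S_j)\ .$$

Put $\gamma=1-\alpha^2$ and $\delta_j=\pi_x(O)-\pi_x(S_j)\ge0$. Multiplying by $z_{xx}(S_j)$ and using Lemma 2, we get $\gamma\delta_{j+1}\le(k-1)(\delta_j-\delta_{j+1})$. Thus

$$\delta_{j+1}\ \le\ \Bigl(1-\frac{\gamma}{k-1+\gamma}\Bigr)\delta_j\ \le\ \Bigl(1-\frac\gamma k\Bigr)\delta_j\ ,$$

and $\delta_k\le e^{-\gamma}\pi_x(O)$. □

By strict concavity, $1-e^{-\gamma}>\gamma(1-1/e)$ for $0<\gamma<1$. For $\alpha=0.85$ the bound on the approximation ratio is about 4.13, compared with 5.7 in Theorem 1.

## 4 Discussion and Open Problems

The guarantee for r-Greedy comes down to a union bound applied to each trip that misses the target. The proof of Lemma 1 does not use the uniform starting distribution, and (4) for $|T|\le2$ is the usual local criterion for a nondecreasing submodular function. Starting the trip at a fixed node therefore recovers Lemmas 1 and 2 of [11].

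The worst-case ratio of r-Greedy is at least $1/(1-\alpha^2)$ by [11, Theorem 3], which leaves a gap of a factor $e/(e-1)$ to Theorem 1. Our argument does not close this gap, nor does it answer the question from [11] of whether Link Building has a polynomial time approximation scheme.
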